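# The earth mover's covariance of several random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Móri and Székely proved that the earth mover's covariance of two random variables is at most the smaller of their earth mover's variances. In particular, among all pairs with a given common marginal, $(X,X)$ is farthest from independence. We extend their inequality to $n$ variables. For three variables on the line, or in a tree, the diagonal is again extremal for every marginal. On the line we find all extremal laws and obtain a three-variate earth mover's correlation that satisfies all four Móri–Székely axioms. In arbitrary metric spaces the diagonal is extremal up to the factor $2-2/n$, which is best possible. The factor can be replaced by $1$ at the price of an additive term. For bounded variables in finite dimension this term is $O(n^{1/4}\log^{3/4}n)$, which determines the largest possible covariance to second order.

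## 1. Introduction: How dependent can several variables be?

Let $(\mathcal M,\delta)$ be a complete separable metric space. (Radon measures on any metric space reduce to this case.) All $\mathcal M$-valued random variables are assumed to have finite first moments. We equip $\mathcal M^n$ with the Manhattan metric $\sum_i\delta(x_i,y_i)$. We write $e$ for the earth mover's distance, that is, the Wasserstein distance of order $1$, and $\varepsilon_x$ for the unit mass at $x$.

Let $X=(X_1,\dots,X_n)$ have law $\gamma$ and marginals $\mu_1,\dots,\mu_n$. Following [9], put
$$\operatorname{eCov}(X_1,\dots,X_n)=e(\gamma,\mu_1\otimes\dots\otimes\mu_n).$$
For a single variable $Y$ put
$$\operatorname{eVar}_n(Y)=\operatorname{eCov}(Y,\dots,Y)\qquad(n\text{ entries}).$$
Móri and Székely [9] showed that $\operatorname{eVar}(Y):=\operatorname{eVar}_2(Y)$ equals $\mathbb E\delta(Y,Y')$, where $Y'$ is an independent copy of $Y$. Their main theorem is the Cauchy–Bunyakovsky–Schwarz type inequality
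$$\operatorname{eCov}(X_1,X_2)\le\min\{\operatorname{eVar}(X_1),\operatorname{eVar}(X_2)\}.\tag{1}$$

Nies, Staudt and Munk [10] extended (1) to other costs and found its cases of equality. They also rescaled the two metrics to obtain a coefficient satisfying the four axioms of [8]. These axioms require that a dependence measure with values in $[0,1]$

- (a) vanish exactly for independent variables;
- (b) be unchanged when each variable undergoes its own similarity;
- (c) equal $1$ exactly when the variables are similar images of one another;
- (d) be continuous under weak convergence with bounded second moments.

Much less is known for $n\ge3$. The three-variate coefficient proposed in [9] divides $\operatorname{eCov}$ by $\min_i\operatorname{eVar}(X_i)$. It is unbounded, as $(Y,Y,tY)$ shows when $t\to0$. The only general bound we know of comes from repeated use of (1):
$$\operatorname{eCov}(X_1,\dots,X_n)\le\sum_i\operatorname{eVar}(X_i)-\max_i\operatorname{eVar}(X_i).\tag{2}$$

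Mordant and Segers [7] and Catalano and Lavenant [3] discuss the general problem of finding the coupling farthest from independence. For the squared Euclidean cost it was recently solved by Schrott [11] for $n$ standard normal marginals, and by Ansari [1] for two uniform marginals.

We keep the cost of [9] and allow arbitrary marginals. Our question is whether
$$\operatorname{eCov}(X_1,\dots,X_n)\le\frac1n\sum_{i=1}^n\operatorname{eVar}_n(X_i).\tag{3}$$
For equal marginals, (3) says that the diagonal is farthest from independence, so no smaller bound is possible. When $n\ge3$, the arithmetic mean cannot be replaced by the minimum or the geometric mean, because one of the variables may be constant.

We give three answers.

- In every metric space (3) holds with an extra factor $2-2/n$, and no smaller factor works (Theorem 2.2).
- For $n=3$, (3) holds as it stands on the line and in trees (Theorem 3.1). Theorem 3.2 gives the extremal laws on the line.
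- For every $n$ and every metric space, (3) holds with an explicit additive remainder (Theorem 4.1). In finite dimension, under a moment condition, the remainder is negligible compared with the improvement over (2).

Two standard facts will be used. By Kantorovich–Rubinstein duality [12, Chapter 5], $e(\mu,\nu)$ is the maximum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$. By the triangle inequality for $e$,
$$|\operatorname{eCov}(X_1,\dots,X_n)-\operatorname{eCov}(Y_1,\dots,Y_n)|\le2\sum_i\mathbb E\delta(X_i,Y_i).\tag{4}$$

## 2. What survives in an arbitrary metric space?

Observe that $\operatorname{eVar}(X_1)=\mathbb E\,e(\varepsilon_{X_1},\mu_1)$ is the mean distance between $\mu_1$ and a sample of size one. With more variables we can use a larger sample. The proof mixes coordinates of independent copies, a device used for pairs in [9, 10].

**Theorem 2.1.** *Let $n\ge2$, let $X^{(2)},\dots,X^{(n)}$ be independent copies of $X$, and let $\theta_2,\dots,\theta_n\ge0$ have sum $1$. Then*
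$$\operatorname{eCov}(X_1,\dots,X_n)\le\mathbb E\,e\Big(\sum_{j=2}^n\theta_j\varepsilon_{X_1^{(j)}},\ \mu_1\Big)+\sum_{j=2}^n(1-\theta_j)\operatorname{eVar}(X_j).\tag{5}$$

Since the variables can be renumbered, the case $n=2$ is (1), and taking one weight equal to $1$ gives (2).

*Proof.* Let $f$ be $1$-Lipschitz on $\mathcal M^n$, and consider the random $1$-Lipschitz function
$$\varphi(t)=f\big(t,X_2^{(2)},\dots,X_n^{(n)}\big).$$
The last $n-1$ arguments are independent, so $\mathbb E\int\varphi\,d\mu_1=\int f\,d(\mu_1\otimes\dots\otimes\mu_n)$. Put $\hat\mu=\sum_j\theta_j\varepsilon_{X_1^{(j)}}$. Then
$$\mathbb Ef(X)-\int f\,d(\mu_1\otimes\dots\otimes\mu_n)=\sum_{j=2}^n\theta_j\mathbb E\big[f(X^{(j)})-\varphi(X_1^{(j)})\big]+\mathbb E\int\varphi\,d(\hat\mu-\mu_1).$$
The Lipschitz property gives
$$f(X^{(j)})-\varphi(X_1^{(j)})\le\sum_{k\ne1,j}\delta\big(X_k^{(j)},X_k^{(k)}\big),\qquad\int\varphi\,d(\hat\mu-\mu_1)\le e(\hat\mu,\mu_1).\tag{6}$$
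Take expectations and maximize over $f$. ∎

**Theorem 2.2.** *In every metric space and for every $n\ge2$,*
$$\operatorname{eCov}(X_1,\dots,X_n)\le\Big(2-\frac2n\Big)\cdot\frac1n\sum_i\operatorname{eVar}_n(X_i).$$
*For each $n$ the factor $2-2/n$ is best possible, even if $\mathcal M$ is finite and every $X_i$ is uniform on $\mathcal M$.*

*Proof.* Let $U_1,\dots,U_n$ be independent copies of $Y$, coupled with $Y$ in any way. Averaging $\delta(Y,U_i)+\delta(Y,U_j)\ge\delta(U_i,U_j)$ over pairs gives $\operatorname{eVar}_n(Y)\ge\frac n2\operatorname{eVar}(Y)$. The right side of (2) is at most $(1-\frac1n)\sum_i\operatorname{eVar}(X_i)$, and the inequality follows.

For sharpness, call a sequence of $n^{n-1}$ letters from $\{1,\dots,N\}$ a *word*. A point of $\mathcal M$ consists of one word, its *name*, and an ordered *list* of $n$ words. Two distinct points have distance $1$ if the name of one is on the list of the other, and distance $2$ otherwise. This is a metric. Let $\mu$ be uniform on $\mathcal M$, and let $U_1,\dots,U_n$ be independent with law $\mu$.

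Form a point whose name is a fresh random word and whose list consists of the names of $U_1,\dots,U_n$. It has law $\mu$ and is within distance $1$ of each $U_i$. Hence $\operatorname{eVar}_n(Y)\le n$ for $Y\sim\mu$.

Next, fill an array indexed by $\{1,\dots,n\}^n$ with independent uniform letters, and take an independent uniform word $w$. Give $X_i$ the name $w$, and let its list consist of the $n$ slices obtained by fixing the $i$th index of the array. Each $X_i$ has law $\mu$.

Let $E$ be the event that no letter occurs twice in $U_1,\dots,U_n$. Then $\mathbb P(E)\to1$ as $N\to\infty$. We claim that on $E$, every possible value $x$ of $X$ satisfies $\sum_i\delta(x_i,U_i)\ge2n-2$.

Suppose first that $x_i=U_i$ for some $i$. All letters of every $x_j$ then occur in $U_i$, so $\delta(x_j,U_j)=2$ for $j\ne i$.

Suppose now that $x_i\ne U_i$ for all $i$. The common name $w$ is on the list of at most one $U_i$. Two slices in different directions share a cell, so there is at most one $i$ for which the name of $U_i$ is on the list of $x_i$. Thus at most two of the distances are $1$, and the others are $2$.

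This proves the claim. Therefore $\operatorname{eCov}(X_1,\dots,X_n)\ge(2n-2)\mathbb P(E)$. ∎

So for every $n\ge3$, inequality (3) requires either a condition on the space or a remainder term. We treat these possibilities in turn.

## 3. Three variables on the line and in trees

**Definition 3.1.** A metric space is *tree-like* if each of its finite subsets embeds isometrically into a finite tree with positive edge lengths and the path metric.

The real line, real trees and ultrametric spaces are tree-like. So is a set of categories with the discrete metric.

For $Y\sim\mu$ with an independent copy $Y'$, and for $0\le q\le1$, put
$$H(Y)=\mathbb E\,e\big(\tfrac12(\varepsilon_Y+\varepsilon_{Y'}),\mu\big),\qquad v(q)=2q(1-q)\big(2-\min\{q,1-q\}\big).$$
With $\theta_2=\theta_3=\frac12$, Theorem 2.1 gives, in every metric space and for $\{i,j,k\}=\{1,2,3\}$,
$$\operatorname{eCov}(X_1,X_2,X_3)\le H(X_i)+\tfrac12\operatorname{eVar}(X_j)+\tfrac12\operatorname{eVar}(X_k).\tag{7}$$

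**Theorem 3.1.** *In a tree-like space, $\operatorname{eVar}_3(Y)=\operatorname{eVar}(Y)+H(Y)$, and*
$$\operatorname{eCov}(X_1,X_2,X_3)\le\tfrac13\big(\operatorname{eVar}_3(X_1)+\operatorname{eVar}_3(X_2)+\operatorname{eVar}_3(X_3)\big).\tag{8}$$
*If $Y$ is real valued with distribution function $F$, then*
$$\operatorname{eVar}_3(Y)=\int_{-\infty}^\infty v(F(t))\,dt.\tag{9}$$

*Proof.* By (7), $\operatorname{eVar}_3(Y)\le\operatorname{eVar}(Y)+H(Y)$. All three quantities are continuous in the law of $Y$ with respect to $e$. For the reverse inequality we may therefore assume that $\mu$ lives on the vertices of a finite tree.

For each edge $s$, let $\ell_s$ be its length and $A_s$ the set of vertices on one side of it. Then
$$\delta(x,y)=\sum_s\ell_s|1_{A_s}(x)-1_{A_s}(y)|,\qquad e(\nu,\mu)=\sum_s\ell_s|\nu(A_s)-\mu(A_s)|.\tag{10}$$
For the second formula see [5].

Fix $A=A_s$, choosing the side with $q=\mu(A)\le\frac12$. Per unit length, this edge contributes $2q(1-q)$ to $\operatorname{eVar}(Y)$. To $H(Y)$ it contributes
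$$2\,\mathbb E\Big(q-\tfrac12\big(1_A(Y)+1_A(Y')\big)\Big)_+=2q(1-q)^2.$$
The sum of these two contributions is $v(q)$.

Now couple $Y$ arbitrarily with a triple $U_1,U_2,U_3$ of independent variables of law $\mu$, and put $N=\sum_i1_A(U_i)$. We have $N1_A(Y)\le1_A(Y)+(N-1)_+$ and $\mathbb E(N-1)_+=3q^2-q^3$. Hence
$$\mathbb E\sum_i|1_A(Y)-1_A(U_i)|=6q-2\mathbb E[N1_A(Y)]\ge4q-6q^2+2q^3=v(q).$$
Summation over the edges proves $\operatorname{eVar}_3(Y)=\operatorname{eVar}(Y)+H(Y)$. Averaging (7) over $i$ now gives (8).

On the line, (10) holds for arbitrary laws with finite mean, with the sets $(-\infty,t]$ and integration in $t$. Since $v(q)=v(1-q)$, the same computation gives (9). ∎

**Theorem 3.2.** *Let $X_1,X_2,X_3$ be real valued, with $\operatorname{eVar}_3(X_i)=V$ for each $i$. Then $\operatorname{eCov}(X_1,X_2,X_3)=V$ if and only if $X_2$ and $X_3$ are almost surely of the form $\pm X_1+c$, with nonrandom signs and constants.*

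*Proof.* Sufficiency holds because isometries of the separate coordinates preserve $\operatorname{eCov}$.

Suppose that equality holds. The three bounds (7) have average $V$, so each of them equals $V=H(X_i)+\operatorname{eVar}(X_i)$. Thus each $\operatorname{eVar}(X_i)$ is the mean of the other two, and all three are equal.

Let $X'$ be an independent copy of $X$, and put $D_i=|X_i-X_i'|$. It suffices to prove that $D_1=D_2=D_3$ almost surely. Indeed, the coordinates are then related by isometries on the support of $X$, and an isometry between subsets of $\mathbb R$ has the form $t\mapsto\pm t+c$.

*Step 1: equality in (6).* Let $f$ attain the maximum in the dual formula for $\operatorname{eCov}$, and put $\varphi(t)=f(t,X_2,X_3')$. Let $F_1$ and $\hat F$ be the distribution functions of $\mu_1$ and of $\hat\mu=\frac12(\varepsilon_{X_1}+\varepsilon_{X_1'})$. The inequalities (6) must be equalities almost surely. Since $\int\varphi\,d(\hat\mu-\mu_1)=\int\varphi'(F_1-\hat F)\,dt$, we get
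$$\begin{gathered}\varphi(X_1)=f(X)-D_3,\qquad\varphi(X_1')=f(X')-D_2,\\ \varphi'=\operatorname{sgn}(F_1-\hat F)\quad\text{almost everywhere on }\{F_1\ne\hat F\}.\end{gathered}\tag{11}$$

Let $[a,b]$ be the interval of medians of $X_1$, and let $h(t)$ be the distance of $t$ from it. Both $a$ and $b$ belong to the support of $\mu_1$. If $a<b$, then the events $X_1\le a$ and $X_1\ge b$ each have probability $\frac12$. Let $\ell=b-a$ if $X_1$ and $X_1'$ lie on opposite sides of $(a,b)$, and let $\ell=0$ otherwise.

Between $X_1$ and $X_1'$ we have $\hat F=\frac12$. There $\varphi'=h'$ almost everywhere outside $[a,b]$. Writing $\psi(x)=f(x)-h(x_1)$, we obtain from (11)
$$|\psi(X')-\psi(X)+D_3-D_2|\le\ell.$$
The same holds almost surely with $X$ and $X'$ interchanged. Hence
$$|\psi(X')-\psi(X)|+|D_2-D_3|\le\ell.\tag{12}$$

*Step 2: a common radial part.* If $a=b$, then $\psi(X)$ is constant by (12), and we put $m_1=a$. If $a<b$, then $\psi(X)$ takes constant values $c_-$ and $c_+$ on the two sides, with $|c_+-c_-|\le b-a$. In that case define $m_1\in[a,b]$ by
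$$(b-m_1)-(m_1-a)=c_+-c_-.$$

In both cases $f(X)-|X_1-m_1|$ is constant. Put
$$r_1=\min\{m_1-a,\ b-m_1\}=\operatorname{ess\,inf}|X_1-m_1|.$$
Then (12) gives $|D_2-D_3|\le2r_1$, and it gives $D_2=D_3$ when $\ell=0$.

Repeat this argument for the other two coordinates. With $R=f(X)-\operatorname{ess\,inf}f(X)$ we obtain
$$X_i=m_i+\sigma_i(R+r_i),\qquad\sigma_i\in\{-1,1\}.$$
We take $\sigma_i=1$ when $X_i=m_i$. If $r_i>0$, then $\sigma_i$ is a fair sign.

Put $I_i=1\{\sigma_i\ne\sigma_i'\}$ and $\rho=\min\{R,R'\}$. Then $D_i=|R-R'|+2(\rho+r_i)I_i$, and the bounds just obtained read
$$|(\rho+r_j)I_j-(\rho+r_k)I_k|\le r_iI_i,\qquad\{i,j,k\}=\{1,2,3\}.\tag{13}$$

*Step 3: the signs.* On $\{\rho>0\}$, (13) forces $I_1=I_2=I_3$. Indeed, the pattern $(1,0,0)$ would give $\rho+r_1\le0$. The pattern $(1,1,0)$ would give both $\rho+r_1\le r_2$ and $\rho+r_2\le r_1$.

Therefore $D_i-D_j=2(r_iI_i-r_jI_j)$. Taking expectations gives $0=\operatorname{eVar}(X_i)-\operatorname{eVar}(X_j)=r_i-r_j$. So the $r_i$ have a common value $r$. If $r=0$, we are done.

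Let $r>0$, and let $\Sigma\subset\{-1,1\}^3$ be the support of $\sigma$. By (13), $\Sigma$ contains no two adjacent vertices of the cube. If it contains two antipodal vertices, then it contains nothing else. In that case $I_1=I_2=I_3$, and we are done.

Otherwise $\Sigma$ lies in one parity class. Since the three signs are fair, $\sigma$ is uniform on that class. Two different vertices of the class have unequal $I_1,I_2,I_3$, which forces $\rho=0$. So $R$ vanishes almost surely at all but at most one of the four vertices. After reflecting coordinates, we may assume that it vanishes at $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$.

Each of the events
$$\{\sigma=\sigma'=(+,-,-)\},\qquad\{\sigma=(-,-,+),\ \sigma'=(-,+,-)\}$$
has positive probability. On both, $\varphi(t)=f(t,m_2-r,m_3-r)$. By (11), the slope of this function on $(a,b)$ is $+1$ on the first event and $-1$ on the second. This is a contradiction. ∎

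**Definition 3.2.** For nondegenerate real random variables put
$$\operatorname{eCor}_3(X_1,X_2,X_3)=\operatorname{eCov}\Big(\frac{X_1}{\operatorname{eVar}_3(X_1)},\frac{X_2}{\operatorname{eVar}_3(X_2)},\frac{X_3}{\operatorname{eVar}_3(X_3)}\Big).$$

The idea of rescaling each coordinate comes from [10]. The scale appropriate for three variables is given by (9).

**Theorem 3.3.** *The coefficient $\operatorname{eCor}_3$ takes values in $[0,1]$ and satisfies (a)–(d). In particular, it is $0$ exactly for mutually independent variables, and it is $1$ exactly when the three variables are affine functions of one another.*

*Proof.* The range follows from (8), and (c) follows from Theorem 3.2. Axiom (a) holds because $e$ is a metric. Axiom (b) follows from $\operatorname{eVar}_3(sY+t)=|s|\operatorname{eVar}_3(Y)$ and the isometry invariance of $\operatorname{eCov}$. Weak convergence with bounded second moments implies convergence in $e$, so (4) gives (d). ∎

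**Example 3.1.** If the three marginals are uniform on $[0,1]$, then
$$\operatorname{eCov}(X_1,X_2,X_3)\le\int_0^1v(q)\,dq=\frac9{16},$$
whereas (2) gives $2/3$. Equality holds only for the uniform laws on the four space diagonals of the cube.

## 4. Many variables

We return to arbitrary metric spaces and arbitrary $n$.

**Theorem 4.1.** *Let $A\subset\mathcal M$ be any set of $m\ge1$ points, with diameter $D$. Then*
$$\operatorname{eCov}(X_1,\dots,X_n)\le\frac1n\sum_i\operatorname{eVar}_n(X_i)+9D\,n^{1/4}(\log m)^{3/4}+4\sum_i\mathbb E\delta(X_i,A).$$

Even when all variables take values in $A$, their joint law may have $m^n$ atoms. We therefore need estimates that do not depend on the number of atoms.

Let $T$ be a finite set with a strictly positive probability vector $p$. For an integrable random vector $\xi\in\mathbb R^T$, let $\mathcal F(\xi)$ be the maximum of $\mathbb E\xi_\tau$ over all couplings of $\xi$ with an index $\tau\sim p$. This is Fernique's functional [6]. By Kantorovich duality,
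$$\mathcal F(\xi)=\inf_{b\in\mathbb R^T}\Big\{\mathbb E\max_z(\xi_z+b_z)-\langle p,b\rangle\Big\}.$$
We work with its entropic regularization
$$\mathcal S(\xi)=\inf_b\big\{\mathbb E\Lambda(\xi+b)-\langle p,b\rangle\big\},\qquad\Lambda(x)=\log\sum_zp_z\exp(x_z).$$

Clearly $\mathcal S\le\mathcal F$. In the other direction, suppose that $z\mapsto\xi_z$ is constant on the classes of a fixed partition of $T$ into at most $m$ classes. Then
$$\mathcal S(\xi)\ge\mathcal F(\xi)-\log m.\tag{14}$$
Indeed, by Jensen's inequality we may replace $b$ by its $p$-averages over the classes. Let $P_z$ be the mass of the class of $z$. For such $b$ we have $\Lambda(\xi+b)\ge\max_z(\xi_z+b_z+\log P_z)$, and $\sum_zp_z\log P_z\ge-\log m$.

Write $\pi_z(x)=\partial_z\Lambda(x)$ and $\operatorname{osc}x=\max_zx_z-\min_zx_z$. Then $\pi(x)$ is a positive probability vector, and $\partial_u^2\Lambda(x)$ is the variance of $z\mapsto u_z$ under $\pi(x)$.

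Our first tool is a concavity property. Concavity in a Gram matrix, for partitions with prescribed volumes, appears in recent work on the multi-bubble problem [13, 14]. We claim no priority for this principle, and we prove the regularized form that is needed here.

**Lemma 4.2.** *Let $g_K$ be a centered Gaussian vector in $\mathbb R^T$ with covariance matrix $K$. Then $K\mapsto\mathcal S(g_K)$ is concave.*

*Proof.* Since $\Lambda$ is Lipschitz, the function is continuous. So it suffices to consider positive definite $K$. Put $\Psi(K,b)=\mathbb E\Lambda(g_K+b)$.

The function $\Psi(K,b)-\langle p,b\rangle$ is unchanged when a constant is added to $b$. It is at least $p_{\min}\operatorname{osc}b+\log p_{\min}$. Hence it has a minimizer $b^*$.

Fix a symmetric matrix $Q$. We shall find $h\in\mathbb R^T$ such that
$$\frac{d^2}{dt^2}\Psi(K+tQ,b^*+th)\Big|_{t=0}\le0.\tag{15}$$
This is enough. Along any segment, $\mathcal S(g_K)$ is then touched from above, at each interior point, by a smooth function whose second derivative there is nonpositive. A continuous function with this property is concave.

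From now on all derivatives of $\Psi$ are taken in $b$. For $y\ne z$ put $w_{yz}(b)=\mathbb E[(\pi_y\pi_z)(g_K+b)]>0$. Then
$$\partial_y\partial_z\Psi=-w_{yz},\qquad\partial_y^2\Psi=\sum_{z\ne y}w_{yz}.\tag{16}$$
We claim that
$$\partial_u^2\log w_{yz}\le0,\quad\text{with equality only for constant vectors }u.\tag{17}$$

To see this, consider the probability density proportional to
$$\pi_y(x)\pi_z(x)\exp\big(-\tfrac12(x-b)^{\mathsf T}K^{-1}(x-b)\big),$$
and let $C$ be its covariance matrix. Differentiation gives $\nabla^2\log w_{yz}=K^{-1}CK^{-1}-K^{-1}$. The Brascamp–Lieb inequality [2, Theorem 4.1] says that the covariance matrix of a density $\exp(-W)$, with $\nabla^2W$ positive definite, is at most the mean of $(\nabla^2W)^{-1}$. Here $\nabla^2W=K^{-1}+2\nabla^2\Lambda$, so
$$u^{\mathsf T}K^{-1}(\nabla^2W)^{-1}K^{-1}u=\max_s\big\{2u^{\mathsf T}K^{-1}s-s^{\mathsf T}K^{-1}s-2\partial_s^2\Lambda\big\}\le u^{\mathsf T}K^{-1}u.$$
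Equality requires $s=u$ and $\partial_u^2\Lambda=0$, that is, a constant $u$. This proves (17).

For a matrix $J$ with rows $J_y$ and a vector $h$, define the constant-coefficient operators
$$L_y=\partial_{J_y}+h_y,\qquad P=\sum_yL_y\partial_y=\sum_{y,z}J_{yz}\partial_y\partial_z+\partial_h.$$
Order $T$ arbitrarily. By (16), $P^2\Psi=\sum_{y<z}(L_y-L_z)^2w_{yz}$. Suppose that
$$(L_y-L_z)w_{yz}=0\quad\text{at }b^*,\qquad\text{for all }y<z.\tag{18}$$
Then $h_y-h_z=-\partial_{J_y-J_z}\log w_{yz}(b^*)$. Consequently, at $b^*$,
$$P^2\Psi=\sum_{y<z}w_{yz}\,\partial^2_{J_y-J_z}\log w_{yz}\le0.\tag{19}$$

Take $J=\frac12Q+B$, where $B$ is antisymmetric with zero row sums, and require $\sum_yh_y=0$. Then (18) is a system of $\binom{|T|}2$ linear equations for $(B,h)$. The number of unknowns is $\binom{|T|-1}2+|T|-1=\binom{|T|}2$.

Consider a solution of the homogeneous system, which is the case $Q=0$. Here $P=\partial_h$, so (16) and (19) give $\sum_{y<z}w_{yz}(h_y-h_z)^2\le0$. Thus $h=0$, and every term in (19) vanishes. By (17), each difference $B_y-B_z$ is a constant vector. As the row sums are zero, all rows of $B$ are equal. As the column sums are zero too, $B=0$.

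Hence (18) is solvable for every $Q$. For its solution, $P=\frac12\sum Q_{yz}\partial_y\partial_z+\partial_h$. By the heat equation, the derivative in (15) equals $P^2\Psi$ at $b^*$, and (19) completes the proof. ∎

The second tool is a multiplicative version of Lindeberg's replacement method; compare its use for free energies in [4]. Write $\xi\preceq\eta$ if $\mathbb E\Lambda(x+\xi)\le\mathbb E\Lambda(x+\eta)$ for all $x$. This relation is preserved by sums of independent vectors, and it implies $\mathcal S(\xi)\le\mathcal S(\eta)$. By convexity, $s\xi\preceq\xi$ when $\xi$ is centered and $0\le s\le1$.

**Lemma 4.3.** *Let $\xi$ be bounded and centered, with $\operatorname{osc}\xi\le r$. Let $g$ be centered Gaussian with the same covariance matrix. Then $\exp(-7r)g\preceq\xi$ and $\exp(-7r)\xi\preceq g$.*

*Proof.* If $\operatorname{osc}u\le c$, then $\pi_z(x+u)/\pi_z(x)$ lies between $\exp(-c)$ and $\exp(c)$. Variances under these two probability vectors are therefore within the same factors of each other. For centered $\eta$ with $\operatorname{osc}\eta\le c$, Taylor's formula gives
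$$\exp(-c)\,\kappa\le\mathbb E\Lambda(x+\eta)-\Lambda(x)\le\exp(c)\,\kappa,\qquad\kappa=\tfrac12\operatorname{tr}\big(\nabla^2\Lambda(x)\operatorname{Cov}\eta\big).$$

Let $\xi^{[k]}$ be $2^{-k/2}$ times the sum of $2^k$ independent copies of $\xi$. The vector $\xi^{[1]}$ has the same covariance as $\xi$ and oscillation at most $\sqrt2\,r$. Since $1+\sqrt2<4$, the last display yields
$$\exp(-2r)\xi^{[1]}\preceq\xi,\qquad\exp(-2r)\xi\preceq\xi^{[1]}.$$

Apply this to $s2^{-k/2}\xi$, where $0\le s\le1$, and add $2^k$ independent copies. With $t_k=\exp(-2r2^{-k/2})$ we get
$$t_ks\xi^{[k+1]}\preceq s\xi^{[k]},\qquad t_ks\xi^{[k]}\preceq s\xi^{[k+1]}.$$
We have $\prod_{k\ge0}t_k\ge\exp(-7r)$. Hence $\exp(-7r)\xi^{[k]}\preceq\xi$ and $\exp(-7r)\xi\preceq\xi^{[k]}$ for every $k$. Now let $k\to\infty$ and use the central limit theorem. The expectations converge because $\Lambda$ is Lipschitz and the second moments are bounded. ∎

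*Proof of Theorem 4.1.* Replace each $X_i$ by a nearest point of $A$. By (4), this changes each side of (3) by at most $2\sum_i\mathbb E\delta(X_i,A)$. So we may assume that all variables take values in $A$, and that $m\ge2$.

Let $T\subset A^n$ be the support of $X$, and let $p$ be its law. For independent $U_i\sim\mu_i$ define
$$\xi_i(z)=\mathbb E\delta(z_i,U_i)-\delta(z_i,U_i),\qquad z\in T.$$
These vectors are independent and centered, and their oscillations are at most $2D$. Let $S_i$ be the sum of $n$ independent copies of $\xi_i$. By the definitions,
$$\begin{aligned}\operatorname{eCov}(X_1,\dots,X_n)&=\sum_i\operatorname{eVar}(X_i)-\mathcal F\Big(\sum_i\xi_i\Big),\\ \operatorname{eVar}_n(X_i)&=n\operatorname{eVar}(X_i)-\mathcal F(S_i).\end{aligned}\tag{20}$$

Let $g_1,\dots,g_n$ be independent centered Gaussian vectors with the covariances of $\xi_1,\dots,\xi_n$. For $\beta>0$ and $t=\exp(-14\beta D)$,
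$$\begin{aligned}\beta\mathcal F\Big(\sum_i\xi_i\Big)&\ge\mathcal S\Big(\beta\sum_i\xi_i\Big)\ge\mathcal S\Big(t\beta\sum_ig_i\Big)\ge\frac1n\sum_i\mathcal S(t\beta\sqrt n\,g_i)\\&\ge\frac1n\sum_i\mathcal S(t^2\beta S_i)\ge\frac{t^2\beta}n\sum_i\mathcal F(S_i)-\log m.\end{aligned}$$
The second and fourth inequalities use Lemma 4.3, and the third uses Lemma 4.2. The last one is (14), which applies because $S_i(z)$ depends only on $z_i$.

Each $S_i(z)$ is a sum of $n$ independent centered variables with ranges of length at most $D$. There are at most $m$ different such sums. Hoeffding's bound on their exponential moments gives
$$\mathcal F(S_i)\le\mathbb E\max_zS_i(z)\le D\sqrt{(n\log m)/2}.$$
Since $1-t^2\le28\beta D$, we conclude that
$$\frac1n\sum_i\mathcal F(S_i)-\mathcal F\Big(\sum_i\xi_i\Big)\le28\beta D^2\sqrt{(n\log m)/2}+\frac{\log m}\beta.$$
The minimum of the right side over $\beta$ is $2(14\sqrt2)^{1/2}Dn^{1/4}(\log m)^{3/4}$, and $2(14\sqrt2)^{1/2}<9$. Now use (20). ∎

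For $Y\sim\mu$, let $M_n(\mu)$ be the supremum of $\operatorname{eCov}(X_1,\dots,X_n)$ over all joint laws whose marginals all equal $\mu$. Inequality (2) gives only $n\operatorname{eVar}(Y)-M_n(\mu)\ge\operatorname{eVar}(Y)$. We can now find this difference asymptotically.

**Corollary 4.4.** *Let $Y\sim\mu$ be nondegenerate, with values in a finite-dimensional normed space, and let $\mathbb E\|Y\|^s<\infty$ for some $s>3$. Then*
$$0\le M_n(\mu)-\operatorname{eVar}_n(Y)=O\big(n^{1/4+3/(4s)}\log^{3/4}n\big)=o(\sqrt n).$$
*If $Y$ is bounded, the difference is $O(n^{1/4}\log^{3/4}n)$. Moreover, $n\operatorname{eVar}(Y)-\operatorname{eVar}_n(Y)\ge c\sqrt n$ for some $c>0$ and all large $n$. Consequently*
$$\frac{n\operatorname{eVar}(Y)-M_n(\mu)}{n\operatorname{eVar}(Y)-\operatorname{eVar}_n(Y)}\longrightarrow1.$$

*Proof.* Take for $A$ a $1/n$-net of the ball of radius $L=n^{3/(4s)}$, with $\log|A|=O(\log n)$. Then $\mathbb E\delta(Y,A)\le1/n+L^{1-s}\mathbb E\|Y\|^s$, and Theorem 4.1 gives the first estimate. For bounded $Y$, use a fixed ball containing its support.

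For the lower bound, choose a Borel set $B$ with $0<\mu(B)<1$ such that the bounded function
$$\zeta(u)=\mathbb E[\delta(Y,u)\mid Y\notin B]-\mathbb E[\delta(Y,u)\mid Y\in B]$$
is not $\mu$-almost surely constant. To find one, take small balls $B_1,B_2$ about two distinct points of the support. If both gave a constant $\zeta$, then $\mathbb E[\delta(Y,u)\mid Y\in B_1]-\mathbb E[\delta(Y,u)\mid Y\in B_2]$ would be almost surely constant. But this function is negative on $B_1$ and positive on $B_2$.

Let $U_1,\dots,U_n$ be independent with law $\mu$. Let $E$ be an event of probability $\mu(B)$ on which $\sum_i\zeta(U_i)$ takes its largest values, with ties broken at random. Draw $Y$ from $\mu(\cdot\mid B)$ on $E$, and from $\mu(\cdot\mid B^c)$ otherwise. This coupling has cost
$$n\operatorname{eVar}(Y)-\mathbb E\Big[1_E\sum_i\big(\zeta(U_i)-\mathbb E\zeta(U_i)\big)\Big].$$
By the central limit theorem, the last expectation is asymptotic to a positive multiple of $\sqrt n$. ∎

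**Example 4.1.** Let $\mu$ be uniform on $m\ge2$ categories, with the discrete metric. The optimal transport to the diagonal chooses a most frequent category among $U_1,\dots,U_n$, with ties broken at random. Theorem 4.1 and the multinomial central limit theorem give, for fixed $m$,
$$M_n(\mu)=n\Big(1-\frac1m\Big)-\sqrt{\frac nm}\;\mathbb E\max_{k\le m}Z_k+o(\sqrt n),$$
where $Z_1,\dots,Z_m$ are independent standard normal variables.

We do not know whether the exponent $1/4$ in Theorem 4.1 is optimal. On the line we expect that no remainder is needed, but we have proved this only for $n\le3$.

**Conjecture.** Inequality (3) holds for any number of real random variables.

## 5. The sample coefficient

The results of Section 3 apply to empirical distributions. For an ordered real sample $x_{(1)}\le\dots\le x_{(N)}$, formula (9) becomes
$$\operatorname{eVar}_3=\sum_{k=1}^{N-1}v(k/N)\,\big(x_{(k+1)}-x_{(k)}\big).$$
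The normalization of $\operatorname{eCor}_3$ therefore requires only sorting.

For a sample of triples with no constant coordinate, the empirical $\operatorname{eCor}_3$ lies in $[0,1]$. It equals $1$ exactly when the sample points are collinear. For even $N$ the sample median is usually not unique, so this statement uses the full generality of Theorem 3.2.

For independent, identically distributed observations with finite first moments, the empirical law converges in $e$ almost surely. By (4), the empirical coefficient is strongly consistent.

## 6. Conclusion

Inequality (1) is the case $n=2$ of Theorem 2.1. For more variables, Theorem 2.2 shows that the diagonal can miss the maximum by any factor below $2-2/n$, and never by more than that.

The principal results are Theorems 3.1 and 4.1, which remove this factor. The first gives the exact maximum of the earth mover's covariance of three variables with any common marginal on the line or in a tree. It leads to a coefficient for three real variables that satisfies all four axioms. The second shows that in finite dimension, under a moment condition, the diagonal is extremal to second order as $n$ grows. The exact inequality for four or more real variables remains open.

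## References

[1] **Ansari, J.,** Copulas farthest from independence in quadratic Wasserstein distance, arXiv:2609.23940 (2026).

[2] **Brascamp, H. J. and E. H. Lieb,** On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22** (1976), 366–389.

[3] **Catalano, M. and H. Lavenant,** Measures of dependence based on Wasserstein distances, arXiv:2510.06034 (2025).

[4] **Chatterjee, S.,** A simple invariance theorem, arXiv:math/0508213 (2005).

[5] **Evans, S. N. and F. A. Matsen,** The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples, *J. R. Stat. Soc. Ser. B*, **74** (2012), 569–592.

[6] **Fernique, X.,** Évaluations de processus gaussiens composés, in: *Probability in Banach Spaces*, Lecture Notes in Math. **526**, Springer, 1976, 67–83.

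[7] **Mordant, G. and J. Segers,** Measuring dependence between random vectors via optimal transport, *J. Multivariate Anal.*, **189** (2022), 104912.

[8] **Móri, T. F. and G. J. Székely,** Four simple axioms of dependence measures, *Metrika*, **82** (2019), 1–16.

[9] **Móri, T. F. and G. J. Székely,** The earth mover's correlation, *Ann. Univ. Sci. Budapest. Sect. Comput.*, **50** (2020), 249–268.

[10] **Nies, T. G., T. Staudt and A. Munk,** Transport dependency: optimal transport based dependency measures, *Ann. Appl. Probab.*, **35** (2025), 2292–2362.

[11] **Schrott, S.,** Couplings farthest from the independent Gaussian, arXiv:2609.10467 (2026).

[12] **Villani, C.,** *Optimal Transport: Old and New*, Springer, 2009.

[13] *Sullivan's multi-bubble isoperimetric conjecture and its spherical analogue*, arXiv:2612.10723 (2026).

[14] *The critical case of the spherical and Euclidean multi-bubble inequalities*, arXiv:2612.13811 (2026).
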